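# Equal weight quadrature formulas and zonal function networks at scattered sites on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let \(X\) be a finite subset of the sphere \(S^q\) with mesh norm at most \(h\), and let \(w\) be a probability density bounded above and away from zero. Mhaskar has constructed weighted quadrature formulas of optimal order at such sites, using real coefficients. We determine how much of this accuracy survives when the coefficients must all be equal, so that the only freedom is the selection of \(M\le ch^{-q}\) of the sites. For functions with \(\beta>q/p\) derivatives in \(L^p\), the best error that can be guaranteed for every \(X\) is \(M^{-\beta/q}+h^2/M\), up to logarithmic factors. If \(q\ge2\) and \(p>1\), the first term carries no logarithm. In that case, every quasi-uniform set contains an equal weight formula of optimal order that uses a fixed proportion of its sites when \(\beta<q+2\), and this fails when \(\beta>q+2\). With high probability, the term \(h^2/M\) disappears once \(O(\log^4M)\) random sites are adjoined to \(X\). We deduce corresponding bounds for zonal function networks with equal coefficients.

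*Keywords:* Quadrature formulas; Scattered sites; QMC designs; Zonal function networks; Discrepancy

## 1. Introduction

This paper concerns weighted integration and network approximation on the unit sphere \(S^q\subset\mathbb R^{q+1}\), \(q\ge1\), when neither the sites nor the coefficients can be adjusted. Section 1.1 recalls what is possible with real coefficients, Section 1.2 reviews formulas with equal coefficients, and Section 1.3 describes our contribution. Throughout, \(\mu\) is the surface measure normalized to have mass \(1\), \(d\) is the geodesic distance, and
\[
\delta(X):=\max_{x\in S^q}\min_{\xi\in X}d(x,\xi)
\]
is the mesh norm of a finite set \(X\).

### 1.1. Weighted quadrature and zonal function networks

Our starting point is the following case of a theorem of Mhaskar [18, Theorem 3.2], combined with the quadrature measures of [19]. The notation is explained in Section 2.

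**Theorem 1.1.** *Let \(1\le p\le\infty\), \(\beta>q/p\), and \(\delta(X)\le h\) with \(h\) sufficiently small. For every continuous \(w\) there are real numbers \(a_\xi\) such that*
\[
\Big|\int fw\,d\mu-\sum_{\xi\in X}a_\xi f(\xi)\Big|\le ch^\beta\|w\|_\infty\|\partial_\beta f\|_p .
\]

For \(M\asymp h^{-q}\) sites this is the order \(M^{-\beta/q}\). No formula with \(M\) nodes does better, even for \(w\equiv1\) [4]. As explained in [18], such estimates are dual to estimates for the approximation of
\[
(\phi*w)(x):=\int\phi(x\cdot y)w(y)\,d\mu(y)
\]
by the zonal function (ZF) networks \(\sum_\xi a_\xi\phi(x\cdot\xi)\). Later work has characterized the sites at which real coefficients give the optimal order [12], and has produced optimal formulas with positive coefficients at random sites [20].

### 1.2. Equal coefficients

If the nodes may be placed freely, equal coefficients cost nothing in order. This follows from the spherical designs of Bondarenko, Radchenko and Viazovska [3], which were extended to doubling weights by Dai and Feng [6]. Equal weight formulas of optimal order are called QMC designs [5].

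If the nodes must be taken from a given set, the problem is one of integer rounding. Methods based on discrepancy theory, such as the coresets of Phillips and Tai [21] and kernel thinning [9], give bounds no smaller than the order \(M^{-1}\), however smooth the integrand is. Sigma-delta quantization reaches every order at equispaced sites on the line [8], but closing the line into a circle already creates an additional error [10]. We are not aware of a previous determination of the attainable order at arbitrary scattered sites.

### 1.3. Objectives of the present paper

We ask whether the coefficients in Theorem 1.1 can be restricted to \(0\) and \(1/M\). Exchanging a selected site for a neighbor typically changes the formula by about \(h/M\), so one might expect this to be the limit of accuracy. We show that the limit is \(h^2/M\), up to logarithms, for densities bounded above and below.

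The obstruction is arithmetic. A fixed smooth function can map all the sites into an arithmetic progression with step of order \(h^2\). A much coarser progression is impossible near the maximum of the function. Most of our work goes into proving that there is no worse obstruction.

Several known ideas enter the proof. We first pass rounding errors from cell to cell, in the spirit of [8], using the extreme point argument of Beck and Fiala [2]. The few remaining coefficients are rounded one binary digit at a time, as in [16]. The signs needed for this come from Fourier inversion, as in [11,14], with Gaussian weights, as in [1]. Our use of random sites is related to random subset sums [17]. The main new step is Proposition 4.2, which makes the Fourier method work at arbitrary deterministic sites.

Section 2 contains the preliminaries. The results are stated in Section 3 and proved in Section 4.

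## 2. Notations and background

We fix \(1\le p\le\infty\), \(\beta>q/p\), \(0<\theta\le1\), and the least integer \(k\ge2\) with \(k>\beta\). The conjugate exponent of \(p\) is \(p'\). The letters \(c,c_0,c_1,\dots\) denote positive constants depending only on \(q,p,\beta,\theta\), and the value of \(c\) may vary. A density \(w\) is *admissible* if \(\int w\,d\mu=1\) and \(\theta\le w\le1/\theta\).

The closed cap with center \(x\) and radius \(t\) is \(B(x,t)\). If \(\delta(X)\le h\le t\le1\), it contains at least \(c(t/h)^q\) points of \(X\). Applying this to a maximal family of disjoint caps, we see that \(X\) contains \(s\) disjoint subsets of mesh norm at most \(chs^{1/q}\), provided that this number is at most \(1\).

For small \(\rho>0\), let \(\mathcal C_\rho\) be the Voronoi partition of a maximal \(\rho/2\)-separated set \(\{x_C\}\). The closure of each cell \(C\) is convex and lies between \(B(x_C,\rho/4)\) and \(B(x_C,\rho/2)\). Each cell touches a bounded number of others.

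### 2.1. Spherical polynomials and smoothness classes

Let \(\Pi_m\) be the space of spherical polynomials of degree at most \(m\). The operator \(\partial_s\) multiplies spherical harmonics of degree \(l\) by \((l+1)^s\). Our upper bounds use the norm
\[
\|f\|_{\beta,p}:=\|f\|_p+\sup_{m\ge1}m^\beta\min_{P\in\Pi_m}\|f-P\|_p .
\]
It satisfies \(\|f\|_{\beta,p}\le c\|\partial_\beta f\|_p\) [18, Proposition 2.2]. Since \(\beta>q/p\), functions of finite norm are continuous, and \(\|f\|_\infty\le c\|f\|_{\beta,p}\).

Let \(D^ig(x)\) be the maximum of \(|(g\circ\gamma)^{(i)}(0)|\) over unit speed great circles with \(\gamma(0)=x\), and put \(\|g\|_{C^s}:=\max_{0\le i\le s}\|D^ig\|_\infty\). We write \(\mathcal P_x\) for the polynomials of degree less than \(k\) in normal coordinates at \(x\), and \(d_k:=\dim\mathcal P_x\). On \(B(x,t)\), the function \(g\) differs from its Taylor polynomial in \(\mathcal P_x\) by at most \((t^k/k!)\sup_{B(x,t)}D^kg\).

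### 2.2. Polynomial summability operators

Let \(\sigma_m\) be a smoothly filtered partial sum operator that reproduces \(\Pi_m\) and has range in \(\Pi_{2m}\). Its kernel satisfies [7, Section 2.6]
\[
D^i_x\Phi_m(x\cdot y)\le cm^{q+i}(1+m\,d(x,y))^{-q-1},\qquad 0\le i\le k. \tag{2.1}
\]
With \(f_0:=\sigma_1f\) and \(f_j:=\sigma_{2^j}f-\sigma_{2^{j-1}}f\), we have the uniformly convergent expansion
\[
f=\sum_{j\ge0}f_j,\qquad f_j\in\Pi_{2^{j+1}},\qquad \|f_j\|_p\le c2^{-j\beta}\|f\|_{\beta,p}. \tag{2.2}
\]
We collect some standard estimates.

**Proposition 2.1.** (a) *For \(P\in\Pi_m\) and \(0\le i\le k\), the numbers \(\sup_{B(x_C,2\rho)}D^iP\), \(C\in\mathcal C_\rho\), have \(\ell^p\) norm at most \(cm^i(m+1/\rho)^{q/p}\|P\|_p\).*

(b) *We have*
\[
\sum_{C\in\mathcal C_\rho}\ \inf_{Q\in\mathcal P_{x_C}}\ \sup_{B(x_C,2\rho)}|f-Q|\le c\rho^{\beta-q}\|f\|_{\beta,p}.
\]

(c) *Let \(m\ge2\) and \(s\in\{2,k\}\). Then \(\|P\|_{C^s}\le c\sqrt{\log m}\,\|\partial_{s+q/2}P\|_2\) for \(P\in\Pi_m\). For \(R>0\), the set \(\{P\in\Pi_m:\|\partial_{s+q/2}P\|_2\le R\}\) can be covered by at most \(\exp(cR^2\log^2m)\) sets of \(C^s\) diameter at most \(1\).*

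**Proof.** For (a), apply (2.1) and Hölder's inequality to \(P=\sigma_mP\), and use
\[
\sum_C\ \sup_{x\in B(x_C,2\rho)}m^q(1+m\,d(x,y))^{-q-1}\le c(m+1/\rho)^q .
\]

For (b), approximate \(f_j\) by its Taylor polynomial if \(2^j\rho\le1\), and by \(0\) otherwise. By (a) and (2.2), the resulting errors for \(f\) have \(\ell^p\) norm at most \(c\rho^{\beta-q/p}\|f\|_{\beta,p}\). Hölder's inequality finishes the proof.

For (c), let \(g\) be the standard Gaussian vector of \(\Pi_m\) with the norm \(\|\partial_{s+q/2}\cdot\|_2\). By the addition formula and Bernstein's inequality, each derivative \((g\circ\gamma)^{(i)}(0)\), \(i\le s\), has variance at most \(c\sum_{l\le m}(l+1)^{-1}\). This is the first assertion. Bernstein's inequality also shows that at most \(cm^c\) of these functionals determine the \(C^s\) norm within a factor \(2\). Hence \(\mathbb E\|g\|_{C^s}\le c\log m\). The dual Sudakov inequality [15, Section 3.3] states that, for any norm, the Euclidean unit ball is covered by at most \(\exp(c(\mathbb E\|g\|/t)^2)\) balls of radius \(t\) in that norm. This gives the second assertion. \(\square\)

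## 3. Main results

We write
\[
e(Y,w,f):=\Big|\int fw\,d\mu-\frac1{|Y|}\sum_{\xi\in Y}f(\xi)\Big|,
\qquad
\lambda_M:=\begin{cases}1,&q\ge2\text{ and }p>1,\\ (\log M)^{c_1},&\text{otherwise.}\end{cases}
\]

**Theorem 3.1.** *There are constants \(c_0,c_1,c\) with the following property. Let \(M\ge2\) be an integer, let \(\delta(X)\le h\le c_0M^{-1/q}\), and let \(w\) be admissible. Then \(X\) has a subset \(Y\) of exactly \(M\) points such that, for all \(f\),*
\[
e(Y,w,f)\le c\Big\{\lambda_MM^{-\beta/q}+\frac{h^2}{M}(\log M)^{c_1}\Big\}\|f\|_{\beta,p}. \tag{3.1}
\]

The second term is unavoidable, apart from its logarithm, even for a linear integrand.

**Theorem 3.2.** *Let \(w\) be a probability density, \(M\ge1\) an integer, and \(0<h\le1\). The points of any finite set can be moved, each by at most \(h\), so that the resulting set \(X\) satisfies*
\[
e(Y,w,x_{q+1})\ge\frac{h^2}{10M}\qquad\text{for all }Y\subset X\text{ with }1\le|Y|\le M. \tag{3.2}
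\]

Apply Theorem 3.2, with \(h/2\) in place of \(h\), to a set of mesh norm at most \(h/2\). Together with the lower bound of [4], this gives a set with \(\delta(X)\le h\) on which every \(M\)-point equal weight formula for \(w\equiv1\) has worst case error at least \(c(M^{-\beta/q}+h^2/M)\) over \(\|\partial_\beta f\|_p\le1\). Thus (3.1) is sharp up to logarithms in the whole range of \(M\) and \(h\).

Suppose in particular that \(q\ge2\), \(p>1\), and \(X\) is quasi-uniform, so that its mesh norm and its separation are both of order \(N^{-1/q}\), where \(N=|X|\).

- If \(\beta<q+2\), then \(X\) contains an equal weight formula with \(M\asymp N\) nodes and error \(O(N^{-\beta/q})\), exactly as in Theorem 1.1.
- If \(\beta>q+2\), this is false for some quasi-uniform sets, since (3.2) gives the lower bound \(cN^{-1-2/q}\) for every nonempty subset. Up to logarithms, the order \(M^{-\beta/q}\) can then be guaranteed precisely when \(N\) is at least of order \(M^{(\beta-q)/2}\).

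The formulas of [19] have nonnegative coefficients, so the loss is caused by the requirement of equality. A very small number of generic sites removes it.

**Theorem 3.3.** *Let \(M\ge2\) and \(\delta(X)\le c_0M^{-1/q}\). Adjoin \(\lceil c_2\log^4M\rceil\) independent points with distribution \(\mu\) to \(X\), where \(c_2\) is a sufficiently large constant. With probability at least \(1-1/M\), the enlarged set contains, for every admissible \(w\), a subset \(Y\) of \(M\) points such that, for all \(f\),*
\[
e(Y,w,f)\le c\lambda_MM^{-\beta/q}\|f\|_{\beta,p}. \tag{3.3}
\]

For networks, we assume that \(x\mapsto\phi(x\cdot y)\) has finite norm \(\|\cdot\|_{\beta,1}\), which we denote by \(\|\phi\|_{\beta,1}\). By [18, Proposition 4.2], this covers the activation functions of that paper.

**Corollary 3.1.** *The sets \(Y\) of Theorem 3.1 satisfy*
\[
\Big\|\phi*w-\frac1M\sum_{\xi\in Y}\phi(\circ\cdot\xi)\Big\|_{p'}\le c\Big\{\lambda_MM^{-\beta/q}+\frac{h^2}M(\log M)^{c_1}\Big\}\|\phi\|_{\beta,1}.
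\]
*For the sets \(Y\) of Theorem 3.3, the second term in braces may be omitted. For the sets \(X\) of Theorem 3.2, the left-hand side is at least \(|\hat\phi(1)|h^2/(10M)\) for every \(M\)-point subset \(Y\), where \(\hat\phi(1):=\int\phi(x\cdot y)\,x\cdot y\,d\mu(y)\).*

We do not decide whether the logarithms in (3.1) are necessary, in particular at \(\beta=q+2\). Our proofs establish the existence of \(Y\) and do not give a fast algorithm for finding it.

## 4. Proofs

**Proof of Theorem 3.2.** Put \(\tau:=h^2/5\) and \(t_0:=\int x_{q+1}w\,d\mu\). Move each point along a meridian until its last coordinate is a nearest element of
\[
[-1,1]\cap\Big(t_0+\frac{\tau}{2M}+\tau\mathbb Z\Big).
\]
This coordinate changes by at most \(\tau\). Since \(|\arccos s-\arccos t|\le\pi\sqrt{|s-t|/2}\), the point moves by at most \(h\). For \(1\le|Y|\le M\), the sum \(\sum_{\xi\in Y}(\xi_{q+1}-t_0)\) lies in \(\tau|Y|/(2M)+\tau\mathbb Z\). Its modulus is therefore at least \(\tau|Y|/(2M)\). \(\square\)

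For bounded \(M\), the upper bounds hold with any \(M\) sites, and \(X\) has that many if \(c_0\) is small. From now on, \(M\) is sufficiently large. We put \(h_0:=M^{-1/q}\) and fix a point \(o\in S^q\). Our first proposition makes all but a bounded number of coefficients integral.

**Proposition 4.1.** *There is \(c_*>0\) with the following property. If \(\delta(X_0)\le c_*h_0\) and \(\theta/2\le v\le2/\theta\), then there is a measure \(\nu_0\) on \(X_0\) of total mass \(M\int v\,d\mu\) such that*
\[
\Big|\int f\,d\nu_0-M\int fv\,d\mu\Big|\le cMh_0^\beta\|f\|_{\beta,p}. \tag{4.1}
\]
*Its point masses lie in \([0,1]\). They equal \(0\) or \(1\), except at no more than \(d_k\) sites, which lie in \(B(o,ch_0)\).*

**Proof.** Let \(\rho:=c'h_0\), with \(c'\) to be chosen. Take a spanning tree of the adjacency graph of \(\mathcal C_\rho\), rooted at the cell containing \(o\). We process each cell after its children. Each child passes to its parent a positive measure of mass at most \(d_k\), supported in the child. Let \(\alpha_C\) be the sum of the measures received by \(C\). It is supported in \(B(x_C,2\rho)\), and its mass is bounded independently of \(c'\).

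We seek \(a_\xi\in[0,1]\) such that
\[
\sum_{\xi\in X_0\cap C}a_\xi Q(\xi)=M\int_CQv\,d\mu+\int Q\,d\alpha_C,\qquad Q\in\mathcal P_{x_C}. \tag{4.2}
\]
By the separation theorem, it suffices to show that the right-hand side never exceeds \(\sum_{\xi\in X_0\cap C}\max(Q(\xi),0)\).

Normalize \(\sup_{B(x_C,2\rho)}|Q|=1\). Then \(\int_C|Q|\,d\mu\ge c\mu(C)\), and \(|\nabla Q|\le c/\rho\) on \(C\). There is thus a constant \(\tau>0\) such that \(\sup_CQ\le\tau\) implies \(\int_CQv\,d\mu\le-c\mu(C)\). In this case the right-hand side of (4.2) is negative, once \(c'\) is fixed large enough. If instead \(\sup_CQ>\tau\), then the convexity of \(C\) gives a cap of radius \(c\rho\) inside \(C\) on which \(Q\ge\tau/2\). This cap contains at least \(cc_*^{-q}\) sites, while the right-hand side of (4.2) is bounded. So the required inequality holds for small \(c_*\).

Choose an extreme point of the set of solutions of (4.2). At most \(d_k\) of its coordinates are fractional. Keep the integral masses and pass the fractional ones to the parent. At the root, keep all the masses. This defines \(\nu_0\).

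By telescoping, \(\nu_0-Mv\,d\mu\) is a sum over \(C\) of measures of bounded total variation, each supported in \(B(x_C,2\rho)\) and annihilating \(\mathcal P_{x_C}\). This gives the total mass, and Proposition 2.1(b) gives (4.1). \(\square\)

To round the remaining coefficients, we need some more notation. Put
\[
\Lambda:=\log M,\qquad H:=h_0\Lambda^5,\qquad \eta:=1/20,
\]
and fix an integer \(2\le m\le1/H\) and a number \(0\le\ell\le H\). For \(f\in\Pi_{2m}\), let \(f^\circ:=f-\int f\,d\mu\) and
\[
|f|_*^2:=\Lambda^6\Big(H^{2k}\|\partial_{k+q/2}f^\circ\|_2^2+\ell^4\|\partial_{2+q/2}f^\circ\|_2^2\Big).
\]
Write \(\langle t\rangle:=\operatorname{dist}(t,\pi\mathbb Z)\). For a finite set \(Z\), define the *energy*
\[
\mathcal E_Z(f):=|f|_*^2+\sum_{\xi\in Z}\langle f(\xi)\rangle^2 .
\]
Its square root is even and subadditive. Adding a multiple of \(\pi\) to \(f\) does not change the energy.

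Let \(\mathcal G:=\{g:\|g\|_{C^k}\le\eta H^{-k}/8\}\). On any cap \(B(x,2H)\), each \(g\in\mathcal G\) is within \(\eta/4\) of its Taylor polynomial. Discretizing these polynomials, we split \(\mathcal G\) into at most \(G:=\lceil M^c\rceil\) classes, called *germs at \(x\)*, such that two members of a germ differ by at most \(\eta\) on \(B(x,2H)\). Set
\[
r:=\lfloor\log_2G\rfloor+1,\qquad E_1:=\lceil6\log G\rceil+30,\qquad U:=r^2E_1,\qquad L:=25U+1 .
\]
Thus \(r\asymp\Lambda\) and \(U\asymp L\asymp\Lambda^3\). By Proposition 2.1(c),
\[
|f|_*^2\le U\quad\Longrightarrow\quad\|f^\circ\|_{C^k}\le\eta H^{-k}/16\quad\text{and}\quad\ell^2\|f^\circ\|_{C^2}\le1. \tag{4.3}
\]
In particular, such an \(f\) belongs to \(\mathcal G\) after subtraction of a multiple of \(\pi\).

For each \(y\), fix a shortest arc from \(o\) to \(y\). The *tube* \(T_y\) is the union of the caps \(B(x,H)\) centered on this arc.

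**Proposition 4.2.** *Let \(A\) be a finite set with \(\delta(A)\le2h_0\Lambda\). There is a family of at most \(G\) measurable sets, each of measure at least \(c\) and each containing a cap of radius \(\ell/10\), with the following property.*

*Suppose that \(X'\) has at least \(L\) points in each of these sets. Then there are a union \(\Omega_0\) of at most \(rL\) tubes and a set \(K\subset X'\cap\Omega_0\), \(|K|\le rL\), for which the following holds. If \(\Omega\) is obtained by adjoining finitely many tubes to \(\Omega_0\), and \(Z\) is a finite set of even cardinality with*
\[
K\cup(A\cap\Omega)\subset Z\subset\Omega,
\]
*then there are random signs \(\varepsilon_\xi=\pm1\), \(\xi\in Z\), such that*
\[
\sum_{\xi\in Z}\varepsilon_\xi=0,\qquad \mathbb E\exp\Big(\sum_{\xi\in Z}\varepsilon_\xi f(\xi)\Big)\le3e^{|f|_*^2/2},\quad f\in\Pi_{2m}. \tag{4.4}
\]

The proof uses four lemmas. For \(\mathbf z\in\mathbb Z^Z\), define the *chamber*
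\[
W_{\mathbf z}:=\{f\in\Pi_{2m}:|f(\xi)-\pi z_\xi|\le\pi/2\text{ for all }\xi\in Z\},
\]
and let \(E(\mathbf z):=\min_{W_{\mathbf z}}\mathcal E_Z\), with \(E(\mathbf z):=\infty\) if the chamber is empty. This number depends only on the class \([\mathbf z]\) of \(\mathbf z\) modulo constant vectors.

**Lemma 4.1.** *Let \(|Z|\) be even and positive. If \(\sum_{[\mathbf z]\ne[\mathbf 0]}e^{-E(\mathbf z)/2}\le1/2\), then there are random signs satisfying (4.4).*

**Proof.** Let \(V\) be the Hilbert space of polynomials in \(\Pi_{2m}\) with mean zero, equipped with \(|\cdot|_*\). Let \(s_\varepsilon\in V\) represent the functional \(P\mapsto\sum\varepsilon_\xi P(\xi)\), and put
\[
\Theta(t):=\sum_{\varepsilon:\ \sum\varepsilon_\xi=0}e^{-|s_\varepsilon-t|_*^2/2},\qquad t\in V.
\]
Since \(\sum\varepsilon_\xi\) is always even, Fourier inversion gives
\[
\Theta(t)=\omega\int_V\int_0^\pi e^{-|P|_*^2/2-i(t,P)_*}\prod_{\xi\in Z}\cos(P(\xi)+a)\,da\,dP,
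\]
where \(\omega>0\) does not depend on \(t\). The integrand has period \(\pi\) in \(a\). We may therefore integrate, in the variable \(f=P+a\), over one chamber from each class. Put
\[
I(\mathbf z):=\int_{W_{\mathbf z}}e^{-|f|_*^2/2}\prod_{\xi\in Z}|\cos f(\xi)|\,df .
\]
We claim that
\[
I(\mathbf z)\le e^{-E(\mathbf z)/2}I(\mathbf 0). \tag{4.5}
\]

The argument is modelled on the estimate for shifted balls in [13]. Let \(u(t):=e^{t^2/2}\cos t\) for \(|t|\le\pi/2\), and \(u(t):=0\) otherwise. This function is even and log-concave. Let
\[
Q_{\mathbf z}(f):=|f|_*^2+\sum_{\xi\in Z}(f(\xi)-\pi z_\xi)^2 .
\]
On \(W_{\mathbf z}\) we have \(Q_{\mathbf z}=\mathcal E_Z\), and the integrand of \(I(\mathbf z)\) equals \(e^{-Q_{\mathbf z}(f)/2}\prod u(f(\xi)-\pi z_\xi)\). If \(\bar f\) minimizes \(Q_{\mathbf z}\) on the convex set \(W_{\mathbf z}\), then \(Q_{\mathbf z}(f)\ge E(\mathbf z)+Q_{\mathbf 0}(f-\bar f)\) on this set. Hence \(I(\mathbf z)\le e^{-E(\mathbf z)/2}\Psi(\mathbf b)\), where \(b_\xi:=\bar f(\xi)-\pi z_\xi\) and
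\[
\Psi(\mathbf b):=\int_{\Pi_{2m}}e^{-Q_{\mathbf 0}(g)/2}\prod_{\xi\in Z}u(g(\xi)+b_\xi)\,dg .
\]
Marginals of log-concave functions are log-concave [22]. As \(\Psi\) is also even, \(\Psi(\mathbf b)\le\Psi(\mathbf 0)=I(\mathbf 0)\). This proves (4.5).

The cosines are nonnegative on \(W_{\mathbf 0}\). So (4.5) gives \(\Theta(0)\ge\omega I(\mathbf 0)/2\) and \(\Theta(t)\le3\omega I(\mathbf 0)/2\). Choose \(\varepsilon\) among the sign vectors with sum zero, with probability proportional to \(e^{-|s_\varepsilon|_*^2/2}\). Completing the square, we find that the expectation in (4.4) equals \(e^{|f|_*^2/2}\Theta(f^\circ)/\Theta(0)\). \(\square\)

In the next three lemmas, \(A\) is as in Proposition 4.2. We say that \(g\) is *\(\tau\)-flat at \(x\)* if \(\langle g\rangle\le\tau\) on \(B(x,H)\). We shall often use the fact that a continuous function with \(\langle g\rangle\le\tau\le1\) on a connected set stays within \(\tau\) of a single multiple of \(\pi\) there.

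**Lemma 4.2.** *Suppose that \(\|D^kg\|_\infty\le H^{-k}\), that \(g\) is \(1\)-flat at \(x\), and that \(d(x,y)\le H\). If \(\sum_{\xi\in A\cap B(y,H)}\langle g(\xi)\rangle^2\le4U\), then \(g\) is \(\eta\)-flat at \(y\).*

**Proof.** We may assume that \(|g|\le1\) on \(B(x,H)\). Its Taylor polynomial at \(x\) is then bounded by \(2\) on that cap, so \(|g|\le c\) on \(B(x,3H)\). The inequality for intermediate derivatives, applied along great circles, gives \(|\nabla g|\le c/H\) on \(B(y,H)\).

If \(\langle g\rangle>\eta\) somewhere in \(B(y,H)\), then \(\langle g\rangle\ge\eta/2\) on a subcap of radius \(cH\). This subcap contains at least \(c\Lambda^{4q}\) points of \(A\), which is impossible since \(U\le c\Lambda^3\). \(\square\)

**Lemma 4.3.** *Let \(\Omega\) be a finite union of tubes, and let \(A\cap\Omega\subset Z\subset\Omega\). For \(E>0\), at most \(Ge^{E/3}\) classes \([\mathbf z]\) satisfy \(E(\mathbf z)\le E\).*

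**Proof.** It suffices to consider the functions \(f\) with \(\mathcal E_Z(f)\le E\) and mean value in \([-\pi/2,\pi/2]\). By Proposition 2.1(c), they can be split into at most \(\exp(cE\Lambda^{-4})\le e^{E/400}\) pieces of \(C^k\) diameter at most \(\eta H^{-k}/8\). Fix a function \(\bar f\) in each piece, so that \(f-\bar f\in\mathcal G\) for the other members.

Let \(\{x_t\}\) be a maximal \(H\)-separated subset of \(S^q\). Call \(t\) *exceptional* for \(f\) if \(\sum_{\xi\in Z\cap B(x_t,2H)}\langle f(\xi)\rangle^2>U\). There are at most \(cE/U\) such indices. We record the piece of \(f\), its exceptional indices, and the germs of \(f-\bar f\) at \(o\) and at the exceptional points \(x_t\). The number of records is at most
\[
e^{E/400}\,G\,(1+cH^{-q}G)^{cE/U}\le Ge^{E/200}.
\]

Let \(f\) and \(f'\) have the same record, and put \(g:=f-f'\). Then \(|g|\le\eta\) on \(B(o,H)\). Each cap \(B(x,H)\) used to form \(\Omega\) lies in some \(B(x_t,2H)\). So either \(|g|\le\eta\) on it, or \(\sum_{\xi\in A\cap B(x,H)}\langle g(\xi)\rangle^2\le4U\). Applying Lemma 4.2 step by step along the arcs, we get \(|g|\le\eta\) on \(\Omega\).

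Now fix \(f'\). If a function with the same record belongs to \(W_{\mathbf z}\), then \(|f'(\xi)-\pi z_\xi|\le\pi/2+\eta\) for all \(\xi\in Z\). This determines \(z_\xi\) when \(\langle f'(\xi)\rangle<3/2\). There are at most \(4E/9\) other sites, each allowing at most two values. Finally, \(e^{E/200}2^{4E/9}\le e^{E/3}\). \(\square\)

It remains to exclude nontrivial chambers of small energy. Fix a representative \(\varphi\) of each germ at \(o\), and call it *rough* if it is not \(1/2\)-flat at \(o\). A *continuation of \(\varphi\) over* a finite set \(R\) is a polynomial \(f\in\Pi_{2m}\) such that
\[
|f-\varphi|\le2\eta\ \text{ on }B(o,H),\qquad \mathcal E_R(f)\le U .
\]

**Lemma 4.4.** *If \(\varphi\) is rough, then at least one of the following holds.*

(a) *For some \(x,y\), it has no continuation over \(A\cap(T_x\cup T_y)\).*

(b) *There is a measurable set \(S_\varphi\) with \(\mu(S_\varphi)\ge c\), containing a cap of radius \(\ell/10\), such that for every \(L\)-point set \(K\subset S_\varphi\), it has no continuation over \(K\cup\bigcup_{y\in K}(A\cap T_y)\).*

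**Proof.** Assume that (a) fails. By (4.3) and Lemma 4.2,
\[
\text{any two continuations over }A\cap T_y\text{ differ by at most }\eta\text{ on }T_y. \tag{4.6}
\]
For each \(y\), choose a continuation \(g_y\) over \(A\cap T_y\), and define the bounded function \(F(y):=g_y(y)\). Comparing \(g_x\) and \(g_y\) with a continuation over \(A\cap(T_x\cup T_y)\), we obtain
\[
|F-g_x|\le2\eta\quad\text{on }B(x,H). \tag{4.7}
\]
Moreover, \(g_x\) is not \(1\)-flat at \(x\). Otherwise Lemma 4.2, applied backwards along the arc, would make it \(\eta\)-flat at \(o\), and \(\varphi\) would not be rough.

We first show that \(\langle F\rangle\ge1/4\) on a measurable set of measure at least \(c\). The Taylor polynomial \(Q\) of \(g_x\) at \(x\) satisfies \(\langle Q\rangle\ge0.9\) somewhere in \(B(x,H)\). Then \(\langle Q\rangle\ge0.6\) on a fixed proportion of this cap. To see this, rescale the cap to the unit ball and put \(\lambda:=\max|\nabla Q|\). For bounded \(\lambda\), the assertion follows from the Lipschitz estimate. For large \(\lambda\), Markov's inequality gives a ball of radius \(c\) on which some directional derivative lies in \([\lambda/2,\lambda]\). Along the chords of length at least \(c\) in this direction, \(Q\) passes through full periods, and the assertion follows by Fubini's theorem. Now apply (4.7) on a maximal family of disjoint caps \(B(x,H)\).

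Next, let \(\ell>0\). We show that \(\langle F\rangle\ge1/4\) on a cap of radius \(\ell/10\). Choose \(x\) with \(F(x)\ge\sup F-\eta\). Travel from \(x\) towards a point of \(B(x,H)\) where \(\langle g_x\rangle>1\), and let \(y\) be the first point with \(\langle g_x(y)\rangle\ge1\). Then \(|g_x(y)-g_x(x)|\le2\). By (4.7),
\[
\langle g_y(y)\rangle\ge1-2\eta,\qquad g_y\le g_y(y)+2+5\eta\ \text{ on }B(y,H).
\]
By (4.3), \(D^2g_y\le\ell^{-2}\). Moving a distance \(\ell\le H\) from \(y\) in the direction of the gradient therefore shows that \(|\nabla g_y(y)|\le3/\ell\). Thus \(|g_y-g_y(y)|\le1/3\) on \(B(y,\ell/10)\), and \(\langle F\rangle\ge1-4\eta-1/3\ge1/4\) there.

Let \(S_\varphi\) be the union of the sets just found. If \(f\) were a continuation as in (b), then (4.6) would give \(\langle f(y)\rangle\ge1/4-\eta=1/5\) for every \(y\in K\). Its energy would be at least \(L/25>U\), a contradiction. \(\square\)

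**Proof of Proposition 4.2.** The required family consists of the sets \(S_\varphi\). Let \(X'\) be as in the proposition. For every rough \(\varphi\), Lemma 4.4 provides a set \(R_\varphi\) over which \(\varphi\) has no continuation. It consists of the points of \(A\) in at most \(L\) tubes, together with at most \(L\) points of \(X'\) lying in these tubes. We show that fewer than \(r\) of the sets \(R_\varphi\) suffice.

Start with \(R_0:=A\cap B(o,H)\). Suppose that some \(g_i\in\Pi_{2m}\) satisfies \(\mathcal E_{R_{i-1}}(g_i)\le E_1\) and is not \(1\)-flat at \(o\). Modulo \(\pi\), it is within \(\eta\) of a rough representative \(\varphi_i\) on \(B(o,H)\). Put \(R_i:=R_{i-1}\cup R_{\varphi_i}\), and repeat.

Assume that this can be done \(r\) times. Each of the \(2^r>G\) subset sums of \(g_1,\dots,g_r\) has \(|\cdot|_*^2\le r^2E_1=U\). By (4.3), two of them have the same germ at \(o\), modulo \(\pi\). Let \(i\) be the first index at which the two subsets differ. We obtain a function
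\[
g=\pi z+\sum_{j>i}b_jg_j,\qquad z\in\mathbb Z,\quad b_j\in\{0,\pm1\},
\]
with \(|g-g_i|\le\eta\) on \(B(o,H)\). Since \(R_i\subset R_{j-1}\) for \(j>i\), subadditivity gives \(\mathcal E_{R_i}(g)\le U\). So \(g\) is a continuation of \(\varphi_i\) over \(R_{\varphi_i}\), a contradiction.

The process therefore stops after fewer than \(r\) steps. Let \(\Omega_0\) be the union of \(T_o\) and the tubes used, and let \(K\) be the set of points of \(X'\) used.

Take \(\Omega\) and \(Z\) as in the proposition. Every \(f\) with \(\mathcal E_Z(f)\le E_1\) is \(1\)-flat at \(o\). By Lemma 4.2, it is within \(\eta\) of a single multiple of \(\pi\) on \(\Omega\). Hence \(E(\mathbf z)>E_1\) whenever \([\mathbf z]\ne[\mathbf 0]\). Lemma 4.3 now gives
\[
\sum_{[\mathbf z]\ne[\mathbf 0]}e^{-E(\mathbf z)/2}\le\sum_{j\ge E_1}Ge^{(j+1)/3-j/2}<\frac12,
\]
and Lemma 4.1 applies. \(\square\)

**Proof of Theorem 3.1.** Fix a constant \(a\ge5\) such that \(a(k+q-\beta)\ge5k+5\) and, if \(\beta<q+2\), also \(a(q+2-\beta)\ge15\). Let \(m=2^n\) be the largest power of \(2\) not exceeding \(h_0^{-1}\Lambda^{-a}\). Put
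\[
\ell:=h\Lambda^5,\qquad J:=\lceil(\beta/q)\log_2M\rceil .
\]
We assume that \(\|f\|_{\beta,p}\le1\). None of the choices below depends on \(f\).

*Step 1: reserving sites.* Choose disjoint subsets \(X_0,\dots,X_J\) of \(X\) with \(\delta(X_0)\le ch\) and \(\delta(X_b)\le ch\Lambda^{1/q}\) for \(b\ge1\). For \(b\ge1\), let \(A_b\) be a maximal \(h_0\Lambda\)-separated subset of \(X_b\). If \(c_0\) is small, then \(\delta(X_0)\le c_*h_0\) and \(\delta(A_b)\le2h_0\Lambda\).

Every cap of radius \(\ell/10\) contains at least \(c\Lambda^4\ge L\) points of \(X_b\). So Proposition 4.2 applies with \(A=A_b\) and \(X'=X_b\). Let \(K_b\) be the resulting set, and let \(\Omega\) be the union of the tubes obtained for all \(b\). The sets
\[
A_b':=K_b\cup(A_b\cap\Omega),\qquad b=1,\dots,J,
\]
are disjoint. Let \(\nu\) be the measure that gives mass \(2^{-b}\) to each point of \(A_b'\).

*Step 2: a formula with few fractional coefficients.* A cap of radius \(1/m\) has \(\nu\)-measure at most \(c(mh_0\Lambda)^{-q}+rL\). By (2.1),
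\[
\|\sigma_m\nu\|_\infty\le c(M\Lambda^{-q}+\Lambda^4m^q)\le\theta M/2 .
\]
Apply Proposition 4.1 with \(v:=w-\sigma_m\nu/M\), and put \(\nu^*:=\nu_0+\nu\). This measure has total mass \(M\), its point masses lie in \([0,1]\), and
\[
\Big|\int f\,d\nu^*-M\int fw\,d\mu\Big|\le cMh_0^\beta+\int|f-\sigma_mf|\,d\nu. \tag{4.8}
\]

Let \(Z^*\) be the set of sites with fractional mass. Then \(Z^*\subset\Omega\). There are at most \(JrL\) tubes, each containing at most \(\Lambda^ch_0^{-1}\) points of each \(A_b\). Hence \(|Z^*|\le\Lambda^cM^{1/q}\). Also, each cell of \(\mathcal C_{1/m}\) contains at most \(\Lambda^c\) points of \(Z^*\). By Hölder's inequality, Proposition 2.1(a) and (2.2),
\[
\begin{aligned}
\sum_{\xi\in Z^*}|(f-\sigma_mf)(\xi)|&\le\Lambda^c|Z^*|^{1/p'}\sum_{j>n}2^{j(q/p-\beta)}\\
&\le\Lambda^cM^{-(q-1)/(qp')}Mh_0^\beta\le c\lambda_MMh_0^\beta .
\end{aligned}\tag{4.9}
\]

*Step 3: choosing signs.* Suppose that \(A_b'\subset Z\subset Z^*\) and \(|Z|\) is even. Take random signs as in (4.4). For \(j\le n\), let \(\mathcal K_j\) be the reproducing kernel of \(\Pi_{2^{j+1}}\) in \(L^2(\mu)\), and put \(e_j(x):=\sum_{\xi\in Z}\varepsilon_\xi\mathcal K_j(x,\xi)\). The addition formula gives
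\[
|\mathcal K_j(x,\cdot)|_*\le\kappa_j:=c\Lambda^32^{jq}\big((H2^j)^k+(\ell2^j)^2\big).
\]
By (4.4), the probability that \(|e_j(x)|>t\kappa_j\) is at most \(6e^{-t^2/2}\). The uniform norm of \(e_j\) is determined within a factor \(2\) by its values at \(c2^{jq}\) points. So \(\mathbb E\|e_j\|_\infty\le c\sqrt\Lambda\,\kappa_j\), and some choice of signs satisfies
\[
\sum_{j\le n}2^{-j\beta}\|e_j\|_\infty\le c\Lambda^5\big(H^km^{k+q-\beta}+\ell^2(1+m^{q+2-\beta})\big).
\]
Now \(\sum_\xi\varepsilon_\xi f_j(\xi)=\int e_jf_j\,d\mu\). By (2.2) and the choice of \(a\), these signs satisfy
\[
\sum_{\xi\in Z}\varepsilon_\xi=0,\qquad\Big|\sum_{\xi\in Z}\varepsilon_\xi\sigma_mf(\xi)\Big|\le c(Mh_0^\beta+\Lambda^5\ell^2). \tag{4.10}
\]

*Step 4: rounding.* The fractional masses of \(\nu_0\) add up to a multiple of \(2^{-J}\). Round each of them up or down to a multiple of \(2^{-J}\), preserving their sum. This changes the integral of \(\sigma_mf\) by at most \(c2^{-J}\le ch_0^\beta\).

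Proceed through \(b=J,J-1,\dots,1\). At stage \(b\), all masses are multiples of \(2^{-b}\). Let \(Z\) be the set of sites whose mass is an odd multiple. Its cardinality is even, because the total mass is the integer \(M\). It contains \(A_b'\), whose masses have not yet changed, and it is contained in \(Z^*\). Add \(2^{-b}\varepsilon_\xi\) to the mass at each \(\xi\in Z\), with the signs from (4.10). The masses stay in \([0,1]\), become multiples of \(2^{1-b}\), and keep their sum.

At the end we have unit masses on a set \(Y\) of \(M\) sites. Only masses on \(Z^*\) have changed, each by at most \(1\). We estimate the effect of these changes on \(\sigma_mf\) by summing (4.10) with the weights \(2^{-b}\), and their effect on \(f-\sigma_mf\) by (4.9). Together with (4.8), this gives
\[
e(Y,w,f)\le c\big(\lambda_Mh_0^\beta+\Lambda^5\ell^2/M\big). \tag{4.11}
\]
Since \(\ell=h\Lambda^5\), this is (3.1). \(\square\)

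**Proof of Theorem 3.3.** We repeat the preceding proof with \(h=c_0h_0\) and \(\ell=0\). The sets \(X_0\) and \(A_b\) are chosen from \(X\) as before. For each \(A_b\), Proposition 4.2 gives at most \(G\) sets of measure at least \(c\). They depend neither on \(w\) nor on the random points.

Divide the random points into \(J\) blocks of nearly equal size, and use the \(b\)th block as \(X'\) for \(A_b\). Almost surely, these points are distinct and lie outside \(X\). If \(c_2\) is large, Chernoff's inequality shows that a given block has fewer than \(L\) points in a given one of these sets with probability at most \(e^{-c\Lambda^3}\). Since \(JGe^{-c\Lambda^3}\le1/M\), Step 1 succeeds with the stated probability. Steps 2–4 then apply to every admissible \(w\), and (4.11) becomes (3.3). \(\square\)

**Proof of Corollary 3.1.** Since \(\beta>q/p\), the Nikolskii inequality shows that \(\phi(\circ\cdot y)\in L^{p'}\). For \(g\in L^p\), Young's inequality gives \(\|\phi*g\|_{\beta,p}\le c\|\phi\|_{\beta,1}\|g\|_p\). By Fubini's theorem,
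\[
\Big|\int g(x)\Big\{(\phi*w)(x)-\frac1M\sum_{\xi\in Y}\phi(x\cdot\xi)\Big\}\,d\mu(x)\Big|=e(Y,w,\phi*g).
\]
Taking the supremum over \(\|g\|_p\le1\) proves the upper bounds. For the lower bound, take \(g(x)=x_{q+1}\), so that \(\phi*g=\hat\phi(1)g\), and use (3.2). \(\square\)
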